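# Finite-size analysis of the Kronecker channel model: a universal error bound for the replica formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mutual information of the Kronecker model of Rayleigh-fading MIMO communication is analyzed at finite size, for a receiver that knows the channel. Hatabu, Takeda and Kabashima obtained a variational formula for its large-system limit by the replica method. We prove that, for $K$ independent symbols from a finite alphabet, their formula is accurate to $O(K^{-1/2}\ln^{3/2}K)$ per transmission antenna. The constant depends only on the alphabet size. It does not depend on the correlation matrices, the number of reception antennas, or the noise power. This follows from a theorem for arbitrary inputs of finite power, in which the variational problem is solved for each transmit vector and then averaged. The resulting value $\mathcal F$ differs from the total mutual information by at most $C\sqrt{\mathcal F+6}\,\ln^{3/2}(\mathcal F+6)$, where $C$ is an absolute constant. Both bounds are optimal up to the logarithmic factor, already for binary symbols and uncorrelated antennas.

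## I. INTRODUCTION

Statistical mechanics supplies compact formulas for the performance of large communication systems. These formulas are derived in a thermodynamic limit, but they are applied to finite systems whose parameters may be far from the assumed scaling. It is therefore important to know what controls their accuracy.

We study this question for the multiple-input multiple-output (MIMO) channel

$$\boldsymbol r=\boldsymbol H\boldsymbol b+\sigma\boldsymbol\eta,\qquad \boldsymbol H=\sqrt{\boldsymbol R_{\rm r}}\,\boldsymbol\Xi\sqrt{\boldsymbol R_{\rm t}},\tag{1}$$

with $K$ transmission and $L$ reception antennas. The matrix $\boldsymbol\Xi$ has independent Gaussian entries. The deterministic matrices $\boldsymbol R_{\rm r}$ and $\boldsymbol R_{\rm t}$ describe the correlations at the two ends. Equation (1) is known as the Kronecker model.

The primary result of Hatabu, Takeda and Kabashima [1] concerns independent symbols from a finite alphabet, with $K,L\to\infty$ at a fixed ratio, fixed noise power, and compactly supported limiting spectra. In the normalization used below, and with the extremum read as an infimum, it states that the total mutual information satisfies

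$$\mathcal I\simeq\mathcal F_{\rm RS}\equiv\inf_{s>0}\{I_\mu(s)+\widehat G(s)\}.\tag{2}$$

Here $\widehat G$ is an explicit function determined by $\boldsymbol R_{\rm r}/\sigma^2$, and $I_\mu(s)$ is the information carried by $\sqrt{s\boldsymbol R_{\rm t}}\,\boldsymbol b$ through unit Gaussian noise. The derivation relies on the replica method.

Previous rigorous studies cover several special cases. Without correlations, Eq. (2) is the formula of Tanaka and of Guo and Verdú [2]. It was proved, under conditions on the symbol distribution, by Reeves and Pfister [3] and by Barbier *et al.* [4]. The closest result known to us is that of Barbier, Macris, Maillard and Krzakala [5]. They treat bounded i.i.d. symbols, $\boldsymbol R_{\rm t}=\boldsymbol I$, and a class of random left factors. Li, Fan, Sen and Wu [6] treat rotationally invariant matrices under a high-temperature condition.

These are limit theorems at a fixed load, spectrum and noise power, and they do not cover a general $\boldsymbol R_{\rm t}$. Moreover, even a limit theorem for the full model would leave a problem open. It would not say how accurate Eq. (2) is when the arrays have very different sizes, when the correlation eigenvalues spread over many scales, or when the noise is exponentially small.

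The first goal of this paper is to remove all of these restrictions. We show that a single quantity controls the error, namely the amount of information itself (Theorem 1). For independent symbols from a finite alphabet, this proves Eq. (2) with an error that is uniform in $L$, $\boldsymbol R_{\rm r}$, $\boldsymbol R_{\rm t}$ and $\sigma$ (Theorem 2). The second goal is to show that the square-root order of the error cannot be improved (Theorem 3).

As in the interpolation proofs [4,5], we exchange reception antennas for a Gaussian channel. Those proofs need the concentration of an overlap, with constants that depend on the model. We use instead an inequality valid for every input distribution. It compares one antenna with a Gaussian channel whose signal-to-noise ratio (SNR) is random. The comparison is made in terms of Gallager's function [7], which is a replicated partition function at a small real replica number.

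The paper is organized as follows. Section II states the results. Sections III and IV prove the lower and upper bounds of Theorem 1. Section V treats independent symbols and optimality, and Section VI is a summary. Three estimates for the Gaussian channel are proved in the Appendix.

## II. ANALYSIS

We treat complex and real channels together, with $\gamma=1$ and $\gamma=1/2$, respectively. A *standard* Gaussian variable has density proportional to $e^{-\gamma|z|^2}$. Our assumptions are the following.

- The entries of $\sqrt L\,\boldsymbol\Xi$ and $\boldsymbol\eta$ are independent and standard.
- The matrices $\boldsymbol R_{\rm r}$ and $\boldsymbol R_{\rm t}$ are positive semidefinite, and $\sigma>0$.
- The input $\boldsymbol b$ is independent of $(\boldsymbol\Xi,\boldsymbol\eta)$, and $\mathbb E|\boldsymbol b|^2<\infty$.

We write $\mathcal I=I(\boldsymbol b;\boldsymbol r\mid\boldsymbol H)$, in nats and not divided by $K$. The letter $C$ denotes absolute constants. From now on, auxiliary vectors are not printed in bold.

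Let $\mu$ be the law of $x=\sqrt{\boldsymbol R_{\rm t}}\,\boldsymbol b$, and let $\lambda_1,\dots,\lambda_L$ be the eigenvalues of $\boldsymbol R_{\rm r}/(L\sigma^2)$. Define two channels,

$$\mathsf A_\lambda:\ x\mapsto(g,\sqrt\lambda\,g^\dagger x+z),\qquad \mathsf N_s:\ x\mapsto\sqrt s\,x+z,$$

where $g$ and $z$ are independent standard Gaussians of the appropriate dimensions. We call $\mathsf A_\lambda$ an *antenna of gain $\lambda$*. Diagonalizing $\boldsymbol R_{\rm r}$ shows that $\mathcal I$ is the information obtained on $x$ from independent antennas $\mathsf A_{\lambda_1},\dots,\mathsf A_{\lambda_L}$.

The reception side enters through

$$G(\chi)=\gamma\sum_l\ln(1+\lambda_l\chi),\qquad \widehat G(s)=\sup_{\chi\ge0}\{G(\chi)-\gamma s\chi\}.\tag{3}$$

For the transmission side, let $P_{x,s}$ be the output law of $\mathsf N_s$ given $x$. With $D$ denoting relative entropy, put

$$i_\mu(x,s)=D\Big(P_{x,s}\,\Big\|\int P_{x',s}\,\mu(dx')\Big),\qquad I_\mu(s)=\int i_\mu(x,s)\,\mu(dx).$$

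Thus $I_\mu/K$ is the function $I_{\boldsymbol R_{\rm t}}$ of Ref. [1]. Finally, define

$$F(x)=\inf_{s>0}\{i_\mu(x,s)+\widehat G(s)\},\qquad \mathcal F=\int F(x)\,\mu(dx),\tag{4}$$

and the increasing concave function $\mathcal E(u)=\sqrt{u+6}\,\ln^{3/2}(u+6)$ on $u\ge0$.

**Theorem 1.** *There is an absolute constant $C$ such that, under the assumptions above,*

$$|\mathcal I-\mathcal F|\le C\,\mathcal E(\mathcal F).\tag{5}$$

**Theorem 2.** *Suppose in addition that $b_1,\dots,b_K$ are independent and take values in a finite alphabet $\mathcal B$. Then*

$$|\mathcal I-\mathcal F_{\rm RS}|\le C_{|\mathcal B|}\,\mathcal E(K),\tag{6}$$

*where the constant depends only on $|\mathcal B|$.*

**Theorem 3.** *Let both correlation matrices be identities and let $\boldsymbol b$ be uniform on $\{\pm1\}^K$, so that $\mathcal F=\mathcal F_{\rm RS}\le K\ln2$. There are an integer $\beta$ and constants $c,\sigma_0>0$ with the following property. For $K=\beta L$ and suitable noise levels $\sigma_K\to\sigma_0$, we have $|\mathcal I-\mathcal F|\ge c\sqrt K$ for all large $L$.*

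Three comments are in order. First, Eq. (5) implies $\mathcal I/\mathcal F\to1$ along every sequence of models for which $\mathcal F\to\infty$. No relation among the parameters is needed.

Second, Eq. (6) is Eq. (2) at finite size. It requires neither a limiting spectrum nor a bound on the norm or the condition number of either correlation matrix.

Third, for dependent symbols the average must stand outside the infimum. Take $\lambda_l=1$, and let $x$ be zero or Gaussian with covariance $\boldsymbol I/K$, each with probability $1/2$. Then $\mathcal I\le\ln2+\gamma L\ln\sqrt2$. On the other hand, $I_\mu(s)\ge(\gamma K/2)\ln(1+s/K)$, which gives $\liminf_{K\to\infty}\mathcal F_{\rm RS}\ge\gamma L\ln(3/2)$.

We close this section with some elementary facts. By data processing, $i_\mu(x,s)$ is nondecreasing in $s$. By convexity, $0\le i_\mu(x,s)\le\gamma s\int|x-x'|^2\mu(dx')$. If $\boldsymbol R_{\rm r}=0$, then $\mathcal I=\mathcal F=\mathcal F_{\rm RS}=0$, so we exclude this case and discard zero gains. The function $\widehat G$ is then continuous and nonincreasing, diverges as $s\downarrow0$, and vanishes for $s\ge\sum_l\lambda_l$. In particular $\mathcal F<\infty$. Lastly, a random variable $J$ with values in $\{0,1,\dots\}$ has entropy

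$$H(J)\le1+\ln(1+\mathbb EJ).\tag{7}$$

## III. LOWER BOUND

### A. Replicated partition function

Fix $0<\theta\le10^{-4}$ and put

$$p=1+\theta,\qquad\alpha=\theta/p,\qquad\ell=\ln(1/\theta),\qquad q=12\ell .$$

Note that $1/p=1-\alpha$ and $48\theta\ell(1+\ell)\le1$. For a channel with densities $W_x(y)$, define

$$\Psi(\mu,W)=\int\Big(\int W_x(y)^{1/p}\mu(dx)\Big)^p dy=\int\mu(dx)\;\mathbb E_{y\sim W_x}\Big[\int\Big(\frac{W_{x'}(y)}{W_x(y)}\Big)^{1/p}\mu(dx')\Big]^\theta.\tag{8}$$

Then $-\ln\Psi$ is Gallager's function. Up to normalization and a rescaling of the noise, $\Psi$ is the quantity $\int Z^{n+1}$ of Ref. [1] at $n=\theta$. We write $\Psi_\mu(s)=\Psi(\mu,\mathsf N_s)$, so that $\Psi_\mu(0)=1$.

We use three standard properties. First, Hölder's inequality gives, for every $Q\ge0$ with $\int Q\le1$,

$$\Psi(\mu,W)^{1-\alpha}\ge\int\mu(dx)\int W_x^{1-\alpha}Q^\alpha\,dy.\tag{9}$$

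Taking $Q$ to be the output density and applying Jensen's inequality, we obtain

$$I(x;y)\ge-\theta^{-1}\ln\Psi(\mu,W).\tag{10}$$

Second, if $\Psi(\mu,W)\le c\,\Psi(\mu,W')$ for all $\mu$, the same inequality holds after any conditionally independent channel $V$ is adjoined to both sides. Indeed, $\Psi$ is homogeneous in $\mu$, and

$$\Psi(\mu,W\otimes V)=\int\Psi\big(V_\cdot(y)^{1/p}\mu,W\big)\,dy.$$

Also, a rotation of the outputs turns $\mathsf N_s\otimes\mathsf N_{s'}$ into $\mathsf N_{s+s'}$ together with pure noise.

Third, for our channels the map $x\mapsto W_x^{1/p}$ is continuous into the unit sphere of $L^p$. Hence $\Psi$ converges when $x$ is approximated pointwise by finite-valued random vectors. Inequalities between values of $\Psi$ may therefore be proved for finitely supported $\mu$.

For $0<\omega\le1$ and a probability measure $\nu$ with mean $m_\nu$ and total variance $V_\nu=\int|x'-m_\nu|^2\nu(dx')$, put

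$$\Delta_x(\nu)=|x-m_\nu|^2+\omega V_\nu.$$

The following lemma is proved in the Appendix.

**Lemma 1.** *Let $\mu$ be a probability measure with finite second moment, and let $s>0$.*

*(a) If $\mu$ has finite support, then*

$$\int\mu(dx)\,\sup_\nu\exp\Big\{-\alpha\gamma s\,\Delta_x(\nu)-\frac\alpha\omega D(\nu\|\mu)\Big\}\le\Psi_\mu(s)^{1-\alpha}.$$

*(b) $\Psi_\mu(ts)\le\Psi_\mu(s)^t$ for $0\le t\le1$.*

*(c) $\Psi_\mu(s)\le\int\exp\{-\theta\,i_\mu(x,s)/p^2\}\,\mu(dx)$.*

### B. A single antenna

Let $A(x)$ be the expectation in the last member of Eq. (8) for $W=\mathsf A_\lambda$, so that $\Psi(\mu,\mathsf A_\lambda)=\int A\,d\mu$. Write $v=x-x'$, and for a vector $a$ put

$$d_a(v)=\omega|v|^2+(1-\omega)\big(2\,{\rm Re}\,a^\dagger v-|a|^2\big).$$

**Lemma 2.** *Let $\mu$ have finite support, let $\theta\le\omega\le1$, and put $\lambda'=\lambda/(p(1+\omega))$. For all $x$ and $a$,*

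$$A(x)\le e^{\theta\omega^2/2}\Big[\int\max\big\{1+\lambda'd_a(v),\ \omega(1+\lambda'|v|^2)\big\}^{-\gamma}\mu(dx')\Big]^\theta.\tag{11}$$

*Moreover,*

$$A(x)\le e^{3\theta\omega^2}w(x)^{-\gamma\theta},\qquad w(x)\equiv\min_\nu\,(1+\lambda'\Delta_x(\nu))\,e^{D(\nu\|\mu)/q}.\tag{12}$$

*Proof.* The likelihood ratio in Eq. (8) is $\exp\{\gamma|z|^2-\gamma|z+\sqrt\lambda g^\dagger v|^2\}$. Absorb the resulting factor $e^{\gamma\alpha|z|^2}$ into the density of $z$, and rescale $z$ by $\sqrt p$. With $\lambda_0=\lambda/p$ and $y_v=z+\sqrt{\lambda_0}\,g^\dagger v$, this gives

$$A(x)=p^\gamma\,\mathbb EZ^\theta,\qquad Z=\int e^{-\gamma|y_v|^2}\mu(dx').$$

The variable $\xi=y_a/\sqrt{1+\lambda_0|a|^2}$ is standard. Put $\tau=(1-\omega)/(1-\theta)\in[0,1]$ and $R=e^{-\gamma\tau|\xi|^2}$. By Hölder's inequality,

$$\mathbb EZ^\theta\le(\mathbb ER^\theta)^{1-\theta}\,(\mathbb ER^{\theta-1}Z)^\theta,\qquad\mathbb ER^\theta=(1+\theta\tau)^{-\gamma}.$$

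Gaussian integration over the pair $(\xi,y_v)$ gives $\mathbb E\exp\{\gamma(1-\omega)|\xi|^2-\gamma|y_v|^2\}=\Omega(v)^{-\gamma}$, where

$$\Omega(v)=\omega(2+\lambda_0|v|^2)+(1-\omega)\frac{|1+\lambda_0a^\dagger v|^2}{1+\lambda_0|a|^2}.$$

The inequality $|\zeta|^2/t\ge2\,{\rm Re}\,\zeta-t$ shows that $\Omega\ge(1+\omega)(1+\lambda'd_a)$. Dropping the second term shows that $\Omega\ge(1+\omega)\,\omega(1+\lambda'|v|^2)$. We obtain Eq. (11) with the prefactor

$$\big[p\,(1+\theta\tau)^{-(1-\theta)}(1+\omega)^{-\theta}\big]^\gamma .$$

Now $p=(1-\theta)(1+\theta\tau)+\theta(1+\omega)$, and $(\ln)''\ge-1$ on $[1,\infty)$. The logarithm of the prefactor is therefore at most $\theta(\omega-\theta\tau)^2/2\le\theta\omega^2/2$. This proves Eq. (11).

To choose $a$, write $w=w(x)$ and $D=D(\nu\|\mu)$. By the definition of $w$, every $\nu$ satisfies

$$\frac qw(1+\lambda'\Delta_x(\nu))+D\ge qe^{-D/q}+D\ge q.\tag{13}$$

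The left side is convex in $\nu$, since $\Delta_x(\nu)=\omega\int|v|^2d\nu+(1-\omega)|\int v\,d\nu|^2$. Let $\nu_*$ minimize it, and take $a=\int v\,d\nu_*$. The linearization of $\Delta_x$ at $\nu_*$ is $\int d_a\,d\nu$. Hence, with

$$T=\frac{1+\lambda'd_a(v)}w,\qquad u=\frac{1+\lambda'|v|^2}w,$$

the measure $\nu_*$ also minimizes $q\int T\,d\nu+D$, with the same minimum value. The Gibbs variational principle and Eq. (13) give

$$\int e^{-q(T-1)}d\mu\le1,\qquad\text{and so}\qquad\mu(T<1/2)\le e^{-q/2}=\theta^6.\tag{14}$$

Next, insert $\nu=\mu(\,\cdot\mid u\le t)$ in the definition of $w$. Since $\Delta_x(\nu)\le\int|v|^2d\nu$, we obtain $\mu(u\le t)\le t^q$. Consequently $\int u^{-2}d\mu\le q/(q-2)\le2$.

For $T\ge1/2$ and $q\ge4$, we have

$$\frac1T\le1+\frac{e^{-q(T-1)}-1}q.$$

For $T\ge1$, this follows from $1-e^{-t}\le t/(1+t/2)$ for $t\ge0$. For $t=1-T\in[0,1/2]$, it follows from $t/(1-t)\le t+2t^2\le(e^{qt}-1)/q$. The right side is positive for all real $T$. By Eq. (14) and the Cauchy–Schwarz inequality,

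$$\int\frac{d\mu}{\max\{T,\omega u\}}\le1+\int_{T<1/2}\frac{d\mu}{\omega u}\le1+\frac{\sqrt2\,\theta^3}\omega\le1+2\omega^2.$$

Since $\gamma\le1$, Jensen's inequality and Eq. (11) now give Eq. (12). ∎

The same two quantities, $\Delta_x(\nu)$ and $D(\nu\|\mu)$, appear in Lemma 1(a) and in Eq. (12). This lets us replace an antenna by a Gaussian channel. The important point is that the replacement does not depend on $\mu$.

**Proposition 1.** *Let $\lambda,\chi_*>0$ satisfy $\lambda\chi_*\ge\theta\ell^2$, and put $h=\ln(1+\lambda\chi_*)$. There are a constant $c\ge1$ and a random variable $S\ge0$ such that*

$$\Psi(\mu,\mathsf A_\lambda)\le c\,\mathbb E\Psi_\mu(S)\quad\text{for every probability measure }\mu,\tag{15}$$

$$c\,\mathbb Ee^{-\alpha\gamma\chi S}\le(1+\lambda\chi)^{-\gamma\theta}\,e^{C\theta^2\ell^2h}\quad\text{for }0\le\chi\le\chi_*.\tag{16}$$

*Proof.* We may assume that $\mu$ has finite support. Put

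$$\varepsilon=\theta e^{-h},\qquad N=1+\ln(1/\varepsilon)=1+\ell+h.$$

*Case 1: $2\theta qN\le1$.* Take $\omega=2\theta qN$, and let $\lambda'$ be as in Lemma 2. Let $X$ have the gamma distribution of shape $\gamma\theta$, so that $\mathbb Ee^{-tX}=(1+t)^{-\gamma\theta}$. Its density is at most $2\gamma\theta\,t^{\gamma\theta-1}e^{-t}$. Hence

$$\mathbb P(X>\varepsilon)\le2\gamma\theta N,\qquad\mathbb E[X;X\le\varepsilon]\le2\gamma\theta\varepsilon.\tag{17}$$

Put $S_0=\lambda'X\mathbf 1_{\{X>\varepsilon\}}/(\alpha\gamma)$. Let $\Delta_x$ and $D_x$ be the values of $\Delta_x(\nu)$ and $D(\nu\|\mu)$ at a minimizer in Eq. (12). For every value of $X$,

$$\int e^{-\lambda'X\Delta_x}\,e^{-(\alpha/\omega)D_x\mathbf 1_{\{X>\varepsilon\}}}\,\mu(dx)\le\Psi_\mu(S_0)^{1-\alpha}\le\alpha+(1-\alpha)\Psi_\mu(S_0).$$

The first inequality is Lemma 1(a) when $X>\varepsilon$, and it is trivial otherwise.

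Both exponential factors are nonincreasing in $X$, so they are positively correlated. By Jensen's inequality and Eq. (17), the expectation of their product is at least

$$(1+\lambda'\Delta_x)^{-\gamma\theta}\,e^{-\gamma\alpha D_x/q}\ge w(x)^{-\gamma\theta}.$$

Let $S=S_0$ with probability $1-\alpha$ and $S=0$ otherwise, the choice being independent of $X$. By Lemma 2, Eq. (15) holds with $c=e^{3\theta\omega^2}$.

To check Eq. (16), put $\zeta=\gamma\ln(1+\lambda'\chi)$. Then $\zeta\le h$ and $\theta\zeta\le1$. Also,

$$\gamma\varepsilon\lambda'\chi\le\gamma\theta\frac{\lambda'\chi}{1+\lambda'\chi}\le\theta\zeta.$$

By Eq. (17), $\mathbb Ee^{-\alpha\gamma\chi S_0}\le e^{-\theta\zeta}+2\theta^2\zeta$. It follows that

$$\mathbb Ee^{-\alpha\gamma\chi S}\le e^{-\theta\zeta}+3\theta^2\zeta\le e^{-\theta\zeta+9\theta^2h}.$$

Since $\lambda/\lambda'-1\le3\omega$, we have $\gamma\ln(1+\lambda\chi)-\zeta\le3\omega\min\{1,h\}$. From $\omega=24\theta\ell(1+\ell+h)$ we get

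$$\omega\min\{1,h\}\le72\theta\ell^2h.$$

It remains to bound $\ln c=3\theta\omega^2$. If $h\ge1$, then $\omega^2\le\omega$. If $h<1$, then $\omega\le72\theta\ell^2\le144h$, because $h\ge\ln(1+\theta\ell^2)\ge\theta\ell^2/2$. In both cases $\omega^2\le144\,\omega\min\{1,h\}$. This proves Eq. (16).

*Case 2: $2\theta qN>1$.* Now $h\ge1/(48\theta\ell)$, so a loss of $e^{C\theta\ell}$ is acceptable in Eq. (16). A cruder argument suffices, of the kind used for dimensions of projected measures [8].

Use Eq. (11) with $\omega=1$ and $\lambda'=\lambda/(2p)$, and put $M_x(t)=\int e^{-t|v|^2}\mu(dx')$. A gamma variable of shape $\gamma$ has distribution function at most $(2t)^\gamma$. Comparing Laplace transforms gives $(1+y)^{-\gamma}\le\int_0^1e^{-yt^{1/\gamma}/2}dt$ for $y\ge0$. Hence

$$A(x)\le e^{\theta/2}\Big[\int_0^1M_x(\lambda't^{1/\gamma}/2)\,dt\Big]^\theta.$$

Every positive nonincreasing function $\phi$ satisfies $(\int_0^1\phi\,dt)^\theta\le\int_0^1\phi^\theta\,d(t^\theta)$. To see this, differentiate $(\int_0^t\phi)^\theta$ and use $\int_0^t\phi\ge t\phi(t)$. Therefore

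$$A(x)\le e^{\theta/2}\,\mathbb E\big[M_x(\lambda'U/2)^\theta\big],\qquad\mathbb P(U\le t)=t^{\gamma\theta}\quad(0\le t\le1).$$

For the channel $\mathsf N_s$, the expression under the expectation in Eq. (8) is a log-convex, hence convex, function of the noise. Jensen's inequality gives $\Psi_\mu(s)\ge\int M_x(\gamma s/p)^\theta\mu(dx)$. Thus Eq. (15) holds with $S=\lambda U/(4\gamma)$ and $c=e^{\theta/2}$.

Finally, $\mathbb Ee^{-tU}\le\max\{1,t\}^{-\gamma\theta}$. For $t=\alpha\lambda\chi/4$ we have $\max\{1,t\}\ge\alpha(1+\lambda\chi)/8$. The loss in Eq. (16) is at most $e^{\theta/2}(8/\alpha)^\theta\le e^{C\theta\ell}$. ∎

### C. Kronecker channel

**Proposition 2.** *If $F(x)\ge f\ge0$ for $\mu$-almost every $x$, then $\mathcal I\ge f-C\mathcal E(f)$.*

*Proof.* We may assume that $f$ exceeds a large absolute constant. Take $\theta=(f\ln f)^{-1/2}$, so that $\ell\le\ln f$. Define $\chi_*$ by $G(\chi_*)=f$, and put

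$$G_*(s)=\max_{0\le\chi\le\chi_*}\{G(\chi)-\gamma s\chi\}\in[0,f],\qquad s_*=G'(\chi_*)/\gamma.$$

We claim that

$$\Psi_\mu(s)\le\exp\{-\theta(f-G_*(s))/p^2\}\qquad(s\ge0).\tag{18}$$

For $s\ge s_*$ we have $G_*=\widehat G$, and Eq. (18) follows from Lemma 1(c). For $s\le s_*$, the function $f-G_*(s)=\gamma s\chi_*$ is linear. There Eq. (18) follows from its validity at $s_*$ and Lemma 1(b).

Next we remove the antennas that are too weak for Proposition 1. Put $\delta=\theta\ell^2$. Collect the antennas with $\lambda_l\chi_*<\delta$ into groups of total gain between $\delta/\chi_*$ and $2\delta/\chi_*$. Discard the remainder, whose total gain is below $\delta/\chi_*$. Replace each group by one antenna with the total gain of the group.

This operation does not increase the mutual information. Indeed, $I(x;Bx+z)$ is a concave function of the positive semidefinite matrix $B^\dagger B$ [9]. (Complex channels are covered by passing to real coordinates, and inputs of finite power by mean-square approximation.) A group of total gain $\bar\lambda$ contributes $\sum_l\lambda_lg_lg_l^\dagger$ to this matrix. This is a convex combination of the identically distributed matrices $\bar\lambda g_lg_l^\dagger$, so Jensen's inequality applies.

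Let $\widetilde G$ be the function (3) for the new antennas. We have $\widetilde G\le G$. Since $\ln(1+t)\ge(1-\delta)t$ on $[0,2\delta]$, we also have

$$\widetilde G(\chi)\ge(1-\delta)G(\chi)-\delta\ge G(\chi)-2\delta f\qquad(0\le\chi\le\chi_*).$$

Apply Proposition 1 to the new antennas one at a time. Let $c$ be the product of the constants, and let $S$ be the sum of the independent random SNRs. Equations (10), (15) and (16) give

$$e^{-\theta\mathcal I}\le c\,\mathbb E\Psi_\mu(S),\qquad c\,\mathbb Ee^{-\alpha\gamma\chi S}\le e^{-\theta G(\chi)+C\theta^2\ell^2f}\quad(0\le\chi\le\chi_*).$$

By Markov's inequality and $\alpha\le\theta$, we have $c\,\mathbb P(S\le s)\le e^{-\theta G_*(s)+C\theta^2\ell^2f}$. The function $G_*$ is continuous, nonincreasing and eventually zero. Hence

$$c\,\mathbb P(G_*(S)\ge k)\le e^{-\theta k+C\theta^2\ell^2f},\qquad k=0,1,\dots,\lfloor f\rfloor,$$

where the case $k=0$ comes from $\chi=0$. Splitting according to $\lfloor G_*(S)\rfloor$ and using Eq. (18), we find

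$$e^{-\theta\mathcal I}\le(f+1)\exp\{-\theta(f-1)/p^2+C\theta^2\ell^2f\}.$$

Thus $\mathcal I\ge f-1-C\theta\ell^2f-\theta^{-1}\ln(f+1)\ge f-C\mathcal E(f)$. ∎

For general $\mu$, put $J=\lfloor F(x)\rfloor$. Let $\pi_j=\mathbb P(J=j)$, and let $\mu_j$ be the law of $x$ given $J=j$. Since $\mu_j\le\mu/\pi_j$, we have $i_{\mu_j}\ge i_\mu+\ln\pi_j$. Proposition 2 therefore applies to $\mu_j$ with $f=\max\{0,j+\ln\pi_j\}\le j$. By concavity of the mutual information in the input law, concavity of $\mathcal E$, and Eq. (7),

$$\mathcal I\ge\sum_j\pi_j\,\mathcal I(\mu_j)\ge\mathbb EJ-H(J)-C\mathcal E(\mathbb EJ)\ge\mathcal F-C\mathcal E(\mathcal F).$$

This is the lower bound of Theorem 1.

## IV. UPPER BOUND

**Proposition 3.** *For all $s>0$ and $0<\kappa\le1/2$,*

$$(1-\kappa)^2\,\mathcal I\le I_\mu(s)+\widehat G(s)+\kappa^{-1}\ln(1/\kappa).\tag{19}$$

*Proof.* Let $\mathcal I_l(t)$ be the information obtained on $x$ from the first $l$ antennas together with $\mathsf N_t$. Let $M_l(t)$ be the corresponding minimum mean-square error of $x$. The I-MMSE identity [10], applied conditionally on the antenna outputs, states that $\mathcal I_l'(t)=\gamma M_l(t)$.

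We start from the usual bound on the information added by one measurement (cf. [3]). The Gaussian law maximizes entropy at a given variance, and $g_l$ is independent of $x$ and the other observations. With Jensen's inequality, this gives

$$\mathcal I_l(t)-\mathcal I_{l-1}(t)\le\gamma\ln(1+\lambda_lM_{l-1}(t)).$$

Fix $\chi>0$ and bound the logarithm by its tangent at $\chi$. We obtain

$$\mathcal I_l\le\mathcal I_{l-1}+a_l\mathcal I_{l-1}'+c_l,\qquad a_l=\frac{\lambda_l}{1+\lambda_l\chi},\quad c_l=\gamma[-\ln(1-a_l\chi)-a_l\chi]\ge0.$$

Note that $\bar c\equiv\sum_lc_l=G(\chi)-\gamma\chi\sum_la_l$.

Set $\mathcal I_l(t)=0$ for $t<0$, and let $e_1,\dots,e_L$ be independent exponential variables of mean one. For $t\ge0$,

$$\mathbb E\,\mathcal I_l(t-a_le_l)\le c_l+\int_0^t\frac d{du}\Big[e^{-(t-u)/a_l}\,\mathcal I_{l-1}(u)\Big]du\le c_l+\mathcal I_{l-1}(t).$$

The resulting inequality is trivial for $t<0$. Iterating it, and using $\mathcal I_L(t)\ge\mathcal I$ for $t\ge0$, gives

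$$\mathcal I\cdot\mathbb P\Big(\sum_la_le_l\le s\Big)\le I_\mu(s)+\bar c.\tag{20}$$

Now choose $\chi$ so that

$$s=\sum_la_l+\frac1\chi\Big(\frac{\kappa\bar c}\gamma+\frac{\ln(1/\kappa)}\kappa\Big).\tag{21}$$

This is possible because the right side is continuous in $\chi$, diverges at $0$, and tends to $0$ at infinity. The power series of the logarithm shows that

$$\ln\mathbb E\exp\Big\{\kappa\chi\sum_la_l(e_l-1)\Big\}=\sum_l[-\ln(1-\kappa a_l\chi)-\kappa a_l\chi]\le\kappa^2\bar c/\gamma.$$

By Markov's inequality, the probability in Eq. (20) is at least $1-\kappa$. By Eq. (21),

$$\widehat G(s)\ge G(\chi)-\gamma s\chi\ge(1-\kappa)\bar c-\kappa^{-1}\ln(1/\kappa).$$

Substitution in Eq. (20) proves Eq. (19). ∎

For $j=0,1,\dots$, let $s_j$ be the least $s>0$ with $\widehat G(s)\le j$. Let $J(x)$ be the least minimizer of $i_\mu(x,s_j)+j$. For any $s$, the index $j=\lceil\widehat G(s)\rceil$ satisfies $s_j\le s$. Hence this minimum is at most $F(x)+1$, and $\mathbb EJ\le\mathcal F+1$.

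Define $\pi_j$ and $\mu_j$ from this $J$. The output marginal minimizes the average relative entropy, so $I_{\mu_j}(s)\le\int i_\mu(x,s)\,\mu_j(dx)$. Moreover, $\mathcal I\le H(J)+\sum_j\pi_j\mathcal I(\mu_j)$. Applying Proposition 3 to each pair $(\mu_j,s_j)$ gives

$$\mathcal I\le H(J)+(1-\kappa)^{-2}\big[\mathcal F+1+\kappa^{-1}\ln(1/\kappa)\big].$$

With $\kappa=(\mathcal F+6)^{-1/2}$ and Eq. (7), we obtain $\mathcal I\le\mathcal F+C\sqrt{\mathcal F+6}\,\ln(\mathcal F+6)$. This completes the proof of Theorem 1.

## V. INDEPENDENT SYMBOLS

### A. Proof of Theorem 2

Clearly $\mathcal F\le\mathcal F_{\rm RS}\le K\ln|\mathcal B|$. By Theorem 1, it suffices to bound $\mathcal F_{\rm RS}-\mathcal F$. For this we need a concentration estimate for $i_\mu(x,s)$ that is uniform in $s$ and $\boldsymbol R_{\rm t}$.

Fix $s$, and write the output of $\mathsf N_s$ as $y=\sum_kh_kb_k+z$, where $h_k$ are the columns of $\sqrt{s\boldsymbol R_{\rm t}}$. Let $P$ be the density of $y$, and let $P_k$ be that of $y^{(k)}=y-h_kb_k$. Put

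$$\xi_k=\ln P(y)-\ln P_k(y^{(k)}).$$

Since $y^{(k)}$ is independent of $b_k$, we have $\mathbb Ee^{\xi_k}=1$. If $p_k$ is the law of $b_k$, then $P(y)\ge p_k(b_k)P_k(y^{(k)})$, so $\mathbb Ee^{-\xi_k}\le|\mathcal B|$. Hence $\mathbb P(|\xi_k|>\ln|\mathcal B|+t)\le2e^{-t}$, and $\|\xi_k\|_m\le\ln|\mathcal B|+2m$ for $m\ge2$.

The function $i_\mu(x,s)$ equals $-\mathbb E_z\xi_k$ plus a function that does not depend on $b_k$. When the symbols are revealed in order, its martingale differences $d_k$ therefore satisfy $\|d_k\|_m\le2\|\xi_k\|_m$. Rio's inequality [11] states that martingale differences satisfy $\|\sum_kd_k\|_m^2\le(m-1)\sum_k\|d_k\|_m^2$ for $m\ge2$. Thus

$$\|i_\mu(x,s)-I_\mu(s)\|_m\le2\sqrt{mK}\,(\ln|\mathcal B|+2m).\tag{22}$$

The function $I_\mu$ is continuous and nondecreasing, with $I_\mu(0)=0$. For each integer $j$ in its range, let $t_j$ be the least solution of $I_\mu(t_j)=j$. There are at most $n=1+K\ln|\mathcal B|$ such points. By monotonicity of $i_\mu$ in $s$,

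$$\mathcal F_{\rm RS}-F(x)\le\sup_s\{I_\mu(s)-i_\mu(x,s)\}\le1+\max_j|I_\mu(t_j)-i_\mu(x,t_j)|.$$

The expectation of the maximum is at most $n^{1/m}$ times the right side of Eq. (22). Taking $m=2+\ln n$ gives $\mathcal F_{\rm RS}-\mathcal F\le C_{|\mathcal B|}\mathcal E(K)$. ∎

### B. Proof of Theorem 3

The replica formula has a corner at a first-order transition, whereas a finite system rounds this corner. We make both statements quantitative.

Put $\rho=\sigma^{-2}=e^t$, and let $I_1(s)$ be the information carried by one binary symbol through Gaussian noise at SNR $s$. By symmetry, $i_\mu(x,s)=KI_1(s)$ for all $x\in\{\pm1\}^K$. Evaluating Eq. (3) gives $\mathcal F=\mathcal F_{\rm RS}=Kf(t)$, where

$$f(t)=\min_{s>0}\Big\{I_1(s)+\frac\gamma\beta\psi(se^{-t})\Big\},\qquad\psi(u)=\begin{cases}u-1-\ln u,&u\le1,\\0,&u\ge1.\end{cases}\tag{23}$$

The function $I_1$ is smooth and bounded, with $I_1'>0$. Thus $I_1''(\bar s)<0$ for some $\bar s>0$. Fix an integer $\beta$ so large that

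$$I_1''(\bar s)+\gamma/(\beta\bar s^2)<0.$$

Every minimizer in Eq. (23) lies in $[c_0\rho,\rho)$ for some $c_0=c_0(\beta)>0$, because $f\le\ln2$, $I_1'>0$ and $\psi'(1)=0$. If the minimizer were unique for every $\rho$, it would be continuous in $\rho$ and would take every positive value. But $\bar s$ violates the second-order condition for a minimum. Hence there are two minimizers $s_1<s_2$ at some $t_0$.

Bound $f(t_0-\delta)$ from above using $s_1$, and $f(t_0+\delta)$ using $s_2$. For some $c_1>0$ and all small $\delta>0$, this gives

$$2f(t_0)-f(t_0-\delta)-f(t_0+\delta)\ge\frac\gamma\beta e^{-t_0}(s_2-s_1)\,\delta+o(\delta)\ge c_1\delta.\tag{24}$$

We turn to the finite system. By the I-MMSE identity, $d\mathcal I/dt=\gamma\rho M(\rho)$, where $M(\rho)$ is the minimum mean-square error of $\boldsymbol H\boldsymbol b$. Let $\rho'=\rho e^\delta$ with $0<\delta\le1/(2\sqrt L)$. Let $\Lambda$ be the noise density at $\rho$ divided by that at $\rho'$. Then

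$$\mathbb E_{\rho'}(\Lambda-1)^2=[1-(e^\delta-1)^2]^{-\gamma L}-1\le CL\delta^2.$$

Let $Y$ be the squared error of the estimator that is optimal at $\rho'$. At that noise level, $Y=|\boldsymbol\eta-\mathbb E[\boldsymbol\eta\mid\boldsymbol r,\boldsymbol H]|^2/\rho'$, so $(\mathbb E_{\rho'}Y^2)^{1/2}\le CL/\rho'$. Using the same estimator at $\rho$ gives

$$M(\rho)\le\mathbb E_{\rho'}[Y\Lambda]\le M(\rho')+CL^{3/2}\delta/\rho'.$$

Hence $\mathcal I'(t)-\mathcal I'(t+\delta)\le CL^{3/2}\delta$. Integration over $[t_0-\delta,t_0]$ yields

$$2\mathcal I(t_0)-\mathcal I(t_0-\delta)-\mathcal I(t_0+\delta)\le CL^{3/2}\delta^2.\tag{25}$$

Take $\delta=c_2/\sqrt K$ with $c_2>0$ small enough. By Eqs. (24) and (25), the same second difference of $\mathcal F-\mathcal I$ is at least $c_1c_2\sqrt K/2$. Therefore $|\mathcal F-\mathcal I|\ge c_1c_2\sqrt K/8$ at one of the points $t_0$, $t_0\pm\delta$. ∎

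## VI. SUMMARY

We have proved the replica formula for the Kronecker channel at finite size. For independent symbols from a finite alphabet, the error per antenna is $O(K^{-1/2}\ln^{3/2}K)$, uniformly in the correlation matrices, the number of reception antennas and the noise power. For arbitrary inputs of finite power, the formula holds in the form (4), with an error that depends only on its own value. A first-order transition shows that the square root is necessary. We do not know whether the logarithmic factor can be removed. As in Ref. [1], the evaluation of the Gaussian-channel term for a given $\boldsymbol R_{\rm t}$ remains a separate computational problem.

## APPENDIX: ESTIMATES FOR THE GAUSSIAN CHANNEL

We prove Lemma 1 in real coordinates. Put $t=2\gamma s$. The channel $\mathsf N_s$ is equivalent to observing $B_t+tx$, where $B$ is a standard Brownian motion. Its likelihood ratio with respect to the zero input is $\exp\{B\cdot x-t|x|^2/2\}$. Write $\mathcal L=\partial_t+\frac12\nabla_B^2$.

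### 1. Proof of Lemma 1(a)

We use a penalized form of Shtarkov's maximum-likelihood density. The normalization bound below is related to the McMullen–Vitale bound on the Wills functional; see Ref. [12] for both. Define

$$U(t,B)=\max_\nu\Big\{B\cdot m_\nu-\frac t2|m_\nu|^2-\frac{t\omega}2V_\nu-\frac1\omega D(\nu\|\mu)\Big\}.$$

The objective is strictly concave on the finite simplex, since $|m_\nu|^2+\omega V_\nu=(1-\omega)|m_\nu|^2+\omega\int|x|^2d\nu$. Its maximizer is interior, and is smooth in $(t,B)$ by the implicit function theorem. It satisfies

$$\nu(dx)\propto\exp\{\omega[B-t(1-\omega)m]\cdot x-t\omega^2|x|^2/2\}\,\mu(dx),$$

where $m$ is its mean. Let $\Sigma$ be its covariance. The envelope theorem and differentiation of the last equation give

$$\nabla U=m,\qquad\partial_tU=-\tfrac12|m|^2-\tfrac\omega2{\rm Tr}\,\Sigma,\qquad\nabla m=[I+t\omega(1-\omega)\Sigma]^{-1}\omega\Sigma\preceq\omega\Sigma.$$

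Hence $\mathcal Le^U\le0$. These derivatives are bounded and $U(0,0)=0$, so Itô's formula gives $\mathbb Ee^{U(t,B_t)}\le1$.

Thus $Q=e^UP_{0,s}$ has mass at most one. For every $\nu$, it satisfies

$$Q\ge P_{m_\nu,s}\exp\{-\gamma s\omega V_\nu-D(\nu\|\mu)/\omega\}.$$

Also,

$$\int P_{x,s}^{1-\alpha}P_{m,s}^\alpha=e^{-\alpha(1-\alpha)\gamma s|x-m|^2}\ge e^{-\alpha\gamma s|x-m|^2}.$$

Substitution in Eq. (9) proves (a). ∎

### 2. Proof of Lemma 1(b)

We may assume that $\mu$ has finite support. Put

$$Y(t,B)=\Big(\int e^{(B\cdot x-t|x|^2/2)/p}\mu(dx)\Big)^p,\qquad\phi(t)=\mathbb EY(t,B_t)=\Psi_\mu(t/2\gamma).$$

Let $\langle\cdot\rangle$ denote the average under the normalized integrand. Put $m=\langle x\rangle$ and $V=\langle|x-m|^2\rangle$. For any fixed function $u(x)$, direct differentiation gives

$$\nabla Y=mY,\qquad\mathcal LY=-\frac\alpha2VY,\qquad(\mathcal L+m\cdot\nabla)\langle u\rangle=-\frac\alpha{2p}{\rm Cov}(u,|x-m|^2),$$

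where the covariance refers to $\langle\cdot\rangle$. Applying the last identity and the product rule to $V=\langle|x|^2\rangle-|m|^2$, we find

$$(\mathcal L+m\cdot\nabla)V=-\frac\alpha{2p}{\rm Var}(|x-m|^2)-\|\nabla m\|_{\rm F}^2\le0.$$

Hence $\mathcal L(VY)\le-\alpha V^2Y/2$. It follows that

$$\phi'=-\frac\alpha2\,\mathbb E[VY],\qquad\phi''\ge\frac{\alpha^2}4\,\mathbb E[V^2Y].$$

By the Cauchy–Schwarz inequality, $\phi\phi''\ge(\phi')^2$. Thus $\ln\phi$ is convex. Since $\phi(0)=1$, this proves (b). ∎

### 3. Proof of Lemma 1(c)

Fix $x$, and let $Z(z)=\int(P_{x',s}/P_{x,s})(\sqrt s\,x+z)\,\mu(dx')$. Then $\mathbb EZ=1$ and $\mathbb E\ln Z=-i_\mu(x,s)$. By Jensen's inequality, the expectation in Eq. (8) is at most $\mathbb EZ^\alpha$.

We use the following case of Chen's theorem [13, Theorem 1]. If $\varphi$ is convex and Lipschitz and $z$ is a standard Gaussian vector, then $u\mapsto u^{-1}\ln\mathbb Ee^{u\varphi(z)}$ is convex, its value at $u=0$ being $\mathbb E\varphi(z)$.

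Let $Z_n\le Z$ be the integral restricted to $|x'|\le n$. For large $n$, the function $\ln Z_n$ is convex and Lipschitz. Convexity between $u=0$ and $u=1$ gives

$$\alpha^{-1}\ln\mathbb EZ_n^\alpha\le(1-\alpha)\,\mathbb E\ln Z_n+\alpha\ln\mathbb EZ_n\le-(1-\alpha)\,i_\mu(x,s).$$

Let $n\to\infty$ by monotone convergence. Since $\alpha(1-\alpha)=\theta/p^2$, this proves (c). ∎
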